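\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=a4paper,left=25mm,right=25mm,top=25mm,bottom=25mm]{geometry}

\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{A short existence proof for optimal diffusion controls of nondegenerate Fokker-Planck equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one short proof of the two theorems of Di Persio and Kuchling on the existence of an optimal controller in the diffusion term of a linear or a McKean-Vlasov Fokker-Planck equation. As in their work, the diffusion is Lipschitz and nondegenerate, the drift is bounded, the cost is convex in the controller, and the controllers obey pointwise bounds and a one-sided second order constraint. We use this constraint to bound the gradient of the controller rather than that of the state. The monotonicity inequality behind well-posedness then shows that weak* convergence of controllers implies strong convergence of states.
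\end{abstract}

\section{Introduction}

This article concerns the problem
\begin{equation}\label{oc_sde}
 \text{minimize }\E\Big[\int_0^T g(X(t))+h(u(t,X(t)))\,dt\Big]+\E g_0(X(T)),
\end{equation}
in which the state follows either the SDE
\begin{equation}\label{linear_sde}
 dX=f(X)dt+\sqrt{u(t,X)}\,\sigma(X)dW
\end{equation}
or, with $\rho(t,\cdot)$ the density of $X(t)$, the McKean-Vlasov SDE
\begin{equation}\label{mv_sde}
 dX=b(\rho(t,X))D(X)dt+\Big(\frac{2u(t,X)\beta(\rho(t,X))}{\rho(t,X)}\Big)^{\frac12}dW.
\end{equation}
A controller $u$ is admissible if
\begin{equation}\label{constraint}
 0<\gamma_1\leq u\leq\gamma_2\quad\text{and}\quad\sum_{i,j=1}^d\partial_i\partial_j(a_{ij}u)\leq\gamma_3\ \text{ as distributions},
\end{equation}
where $a=\sigma\sigma^\top$ for \eqref{linear_sde} and $a_{ij}=\delta_{ij}$ for \eqref{mv_sde}.

Di Persio and Kuchling \cite{DK} formulated \eqref{oc_sde} as a deterministic control problem for the Fokker-Planck equation. Their main results, Theorems 2.5 and 3.3, state that this deterministic problem has a solution for every initial density in $L^1\cap L^2$. There, $a$ is bounded, Lipschitz and uniformly elliptic, $f$ and $D$ are bounded, $\beta$ and $r\mapsto b(r)r$ are Lipschitz, and $\beta'\geq\alpha_0>0$. The costs are nonnegative and continuous, with $g,g_0$ bounded and $h$ convex. It is understood that an admissible controller exists.

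The Fokker-Planck formulation had been used by Ani\c{t}a \cite{anita,anita_nonlocal} for controllers in the drift. In more recent work with a controlled diffusion, compactness is built into the model: Ani\c{t}a and Di Persio \cite{AD} let a time-independent controller act through $(I-\Delta)^{-1}$, and Parkinson and Roy \cite{PR} take uniformly Lipschitz controllers. Under \eqref{constraint}, the controllers may oscillate arbitrarily in time, and the only proof we know of is the one in \cite{DK}.

That proof rests on a bound for the states in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$, which is one derivative more than the existence theory provides. To reach it, the controller is approximated by smooth admissible ones, the state equation is solved again in a smaller space, a second energy estimate is derived, and the approximation is removed. A convergent subsequence of states is then extracted, and its limit is identified as a solution. The linear and the nonlinear equation need separate estimates.

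Our proof does without this bound. It consists of three observations, which cover both equations at once.
\begin{enumerate}
 \item The monotonicity inequality that gives well-posedness bounds $\|\rho^v-\rho^u\|_{L^2}^2$ by a single integral, containing $v-u$ and the second derivatives of a potential $\varphi$ of $\rho^v-\rho^u$ (Proposition \ref{prop:state}).
 \item By \eqref{constraint}, a controller is a bounded supersolution of an elliptic equation. Its gradient is therefore bounded in $L^2_{\mathrm{loc}}$ (Lemma \ref{lem:gradient}).
 \item One derivative can thus be moved from $\varphi$ to $v-u$, after which the integral is seen to vanish as $v\to u$ weak* (Lemma \ref{lem:continuity}).
\end{enumerate}
We never pass to the limit in the nonlinear equation. Nor do we need smooth admissible controllers, which may fail to exist (Remark \ref{rem:smooth}). The nonnegativity and the finite mass of the state, which \cite{DK} quotes from the literature, are proved in Lemma \ref{lem:positive}.

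The individual tools are known. The $H^{-1}$ setting and identity \eqref{identity} are those of \cite{DK}, and the closing semicontinuity argument follows \cite{anita,DK}. Estimate \eqref{stability} is a form of the duality lemma of Pierre and Schmitt \cite{PS}, see also \cite[Lemma 1]{BMM}. For $\partial_tz=\Delta(\mu z)$ on the torus, Moussa \cite{moussa_skt} proved a maximum principle and $L^2$-stability under \emph{strong} convergence of $\mu$. The second observation is Caccioppoli's inequality combined with Friedrichs' commutator bound. The third is an instance of the principle that a product converges weakly if one factor is regular in space and the other in time, see \cite[Lemma 5.1]{PLL} and \cite[Proposition 1]{moussa_al}. Our contribution is to combine them so that no gradient estimate for $\rho^u$ is needed.

Section \ref{sec:main} contains the proof, written for a state equation that includes both cases. Section \ref{sec:cases} reads off the two theorems of \cite{DK}. The three textbook theorems on which we rely are stated in the Appendix.

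\subsubsection*{Notation}

We put $Q=(0,T)\times\R^d$ and $Q_R=(0,T)\times B_R$, where $B_R$ is the ball of radius $R$ about the origin. The spaces $L^p$ and $H^k$ are over $\R^d$ unless a domain is indicated, and $\cD=C_c^\infty$. The norms of $L^2(\R^d)$ and $L^2(Q)$ are $\|\cdot\|$ and $\|\cdot\|_Q$, and $\langle\cdot,\cdot\rangle$ pairs $H^{-k}$ with $H^k$. Repeated indices are summed. The symbol $\theta_\eps$ stands for a standard nonnegative mollifier supported in $B_\eps$. Gradients and convolutions act on $x$ only.

\section{Optimal Control: A common Fokker-Planck equation}\label{sec:main}

\subsection{Setup}

Write $L\varphi=a_{ij}\partial_i\partial_j\varphi$ and $L^\ast y=\partial_i\partial_j(a_{ij}y)$. The state system is
\begin{equation}\label{fpe}
 \partial_t\rho-L^\ast(u\beta(\rho))+\Div F(t,x,\rho)=0\ \text{ in }Q,\qquad\rho(0)=\rho_0.
\end{equation}
A \emph{solution} is a function $\rho\in L^2(Q)\cap C([0,T];H^{-1})$ that takes the initial value and satisfies the equation in $\cD'(Q)$. We fix $0<\gamma_1\leq\gamma_2$ and $\gamma_3\in\R$, and work throughout this section under the following hypotheses.

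\begin{Assumption}\label{ass}
\leavevmode
\begin{enumerate}
 \item The matrix $a(x)$ is symmetric, $a_{ij}\in W^{1,\infty}(\R^d)$, and $a\xi\cdot\xi\geq\gamma_0|\xi|^2$ with $\gamma_0>0$.
 \item $\beta\colon\R\to\R$ is Lipschitz, $\beta(0)=0$, and $\beta'\geq\alpha_0>0$ a.e.
 \item $F\colon Q\times\R\to\R^d$ is measurable, $F(t,x,0)=0$, and $F(t,x,\cdot)$ is Lipschitz, uniformly in $(t,x)$.
 \item $g,g_0\in C_b(\R^d)$ are nonnegative, and $h\colon[\gamma_1,\gamma_2]\to[0,\infty)$ is convex and continuous.
 \item $\rho_0\in L^1\cap L^2$ and $\rho_0\geq0$.
\end{enumerate}
\end{Assumption}

Let $\cU_0=\{u\in L^\infty(Q)\colon\gamma_1\leq u\leq\gamma_2\}$. The controllers satisfying \eqref{constraint} form the set
\begin{displaymath}
 \cU=\Big\{u\in\cU_0\colon\int_QuL\zeta\leq\gamma_3\int_Q\zeta\ \text{ for all }0\leq\zeta\in\cD(Q)\Big\},
\end{displaymath}
which is weak* closed in $L^\infty(Q)$ because $L\zeta\in L^1(Q)$. With $\rho^u$ the solution of \eqref{fpe}, the control problem reads
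\begin{equation}\label{oc_fpe}
 \text{minimize }I(u)=\int_Q(g+h(u))\rho^u\,dx\,dt+\int_{\R^d}g_0\,d\rho^u(T).
\end{equation}
Lemma \ref{lem:positive} shows that $\rho^u(T)$ is a finite nonnegative measure and that $0\leq I(u)<\infty$. In density notation, the last term is the integral $\int g_0(x)\rho^u(T,x)dx$ of \cite{DK}. We shall have no need of a density at time $T$.

\subsection{Well-posedness of the state system \eqref{fpe}}

Let $\Lambda\varphi=\varphi-\Div(a\nabla\varphi)$. By Theorem \ref{thm:elliptic}, $\Lambda$ is an isomorphism $H^k\to H^{k-2}$ for $k=0,1,2$. We use the triple
\begin{displaymath}
 V=L^2\subset H=H^{-1}\subset V^\ast=H^{-2},
\end{displaymath}
where $(y,z)_H=\langle y,\Lambda^{-1}z\rangle$ is both the scalar product of $H$ and the pairing of $V^\ast$ with $V$. For $z\in L^2$ and $\varphi=\Lambda^{-1}z$, the product rule gives
\begin{equation}\label{identity}
 z+L\varphi=\varphi-(\partial_ia_{ij})\partial_j\varphi,\qquad\text{so that}\qquad\|z+L\varphi\|+\|\nabla\varphi\|\leq C\|z\|_H.
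\end{equation}

\begin{Proposition}\label{prop:state}
For each $u\in\cU_0$, system \eqref{fpe} has exactly one solution $\rho^u$. There are constants $\kappa,\lambda,C>0$ such that, for all $u,v\in\cU_0$, the functions $w=\rho^v-\rho^u$ and $\varphi=\Lambda^{-1}w$ satisfy
\begin{equation}\label{key}
 \frac12\|w(T)\|_H^2+\kappa\|w\|_Q^2\leq\int_Qe^{2\lambda(T-t)}\beta(\rho^u)\,(v-u)L\varphi
\end{equation}
and
\begin{equation}\label{stability}
 \|w\|_Q\leq C\|(v-u)\beta(\rho^u)\|_Q.
\end{equation}
\end{Proposition}

\begin{proof}
The operators $A_u(t)y=-L^\ast(u\beta(y))+\Div F(y)$ from $V$ to $V^\ast$ are measurable in $t$, uniformly Lipschitz, and vanish at $y=0$. Given $y,\bar y\in V$, put $z=y-\bar y$, $\psi=\Lambda^{-1}z$ and $p=u(\beta(y)-\beta(\bar y))$. Then $pz\geq\gamma_1\alpha_0z^2$ and $|p|\leq C|z|$. By \eqref{identity} and Young's inequality,
\begin{equation}\label{monotone}
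\begin{split}
 (A_uy-A_u\bar y,z)_H&=\int pz-\int p\,(z+L\psi)-\int(F(y)-F(\bar y))\cdot\nabla\psi\\
 &\geq\gamma_1\alpha_0\|z\|^2-C\|z\|\|z\|_H\geq\kappa\|z\|^2-\lambda\|z\|_H^2,
\end{split}
\end{equation}
with $\kappa=\gamma_1\alpha_0/2$ and $\lambda$ independent of $u$. Any solution of \eqref{fpe} has $\partial_t\rho=-A_u\rho\in L^2(0,T;V^\ast)$, so Theorem \ref{thm:lions} gives both existence and uniqueness.

Subtracting the equations for $\rho^v$ and $\rho^u$, we find
\begin{displaymath}
 \partial_tw+A_v\rho^v-A_v\rho^u=L^\ast\big((v-u)\beta(\rho^u)\big),\qquad w(0)=0.
\end{displaymath}
Pair this with $w$ and apply \eqref{monotone} to $A_v$:
\begin{displaymath}
 \frac12\frac{d}{dt}\|w\|_H^2-\lambda\|w\|_H^2+\kappa\|w\|^2\leq\int_{\R^d}\beta(\rho^u)(v-u)L\varphi.
\end{displaymath}
Multiplying by $e^{2\lambda(T-t)}\geq1$ and integrating in time yields \eqref{key}. Since $\|L\varphi\|_Q\leq C\|w\|_Q$, the Cauchy-Schwarz inequality turns \eqref{key} into \eqref{stability}.
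\end{proof}

\begin{Lemma}\label{lem:positive}
For all $u\in\cU_0$ and $t\in[0,T]$, $\rho^u(t)$ is a nonnegative measure of mass $\|\rho_0\|_{L^1}$.
\end{Lemma}

\begin{proof}
Let $\rho=\rho^u$, and write $u\beta(\rho)=m\rho$ and $F(\rho)=k\rho$ with $m,k$ bounded and $m\geq\gamma_1\alpha_0$. Then $\rho$ solves the linear equation $\partial_ty=L^\ast(my)-\Div(ky)$. This is again of the form \eqref{fpe}, with controller $m$ and other values of $\gamma_1,\gamma_2$. If $m$ is replaced by $m_\eps=m\ast\theta_\eps$, it becomes
\begin{displaymath}
 \partial_ty=\Div(m_\eps a\nabla y+cy),\qquad c_i=\partial_j(m_\eps a_{ij})-k_i\in L^\infty(Q).
\end{displaymath}
By Theorem \ref{thm:lions} for $H^1\subset L^2\subset H^{-1}$, this equation has a solution $y_\eps\in L^2(0,T;H^1)\cap C([0,T];L^2)$ starting from $\rho_0$. Testing with $y_\eps^-=\min(y_\eps,0)$ gives $\frac{d}{dt}\|y_\eps^-\|^2\leq C_\eps\|y_\eps^-\|^2$, so $y_\eps\geq0$. By \eqref{stability} for the linear equation and dominated convergence,
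\begin{displaymath}
 \|y_\eps-\rho\|_Q\leq C\|(m_\eps-m)\rho\|_Q\to0.
\end{displaymath}
Hence $\rho\geq0$ a.e. By continuity in $H^{-1}$, every $\rho(t)$ is a nonnegative distribution, and thus a measure.

For $0<\delta\leq1$, the function $\eta_\delta=\exp(-\delta\sqrt{1+|x|^2})\in H^2$ satisfies $|L\eta_\delta|+|\nabla\eta_\delta|\leq C\delta\eta_\delta$. By the equation, $M_\delta(t)=\langle\rho(t),\eta_\delta\rangle=\int\eta_\delta\,d\rho(t)$ obeys $|M_\delta'|\leq C\delta M_\delta$. Therefore $e^{-C\delta T}M_\delta(0)\leq M_\delta(t)\leq e^{C\delta T}M_\delta(0)$, and monotone convergence as $\delta\downarrow0$ gives the mass.
\end{proof}

\subsection{Existence of an optimal controller}

\begin{Theorem}\label{thm:main}
Under Assumption \ref{ass}, the functional $I$ attains its minimum on every nonempty weak* closed set $\cK\subset\cU$. In particular, it does so on $\cU$ if $\cU\neq\emptyset$.
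\end{Theorem}

Two lemmas prepare the proof. The first is the only estimate that uses the second order constraint.

\begin{Lemma}\label{lem:gradient}
For every $R>0$, we have $\sup_{u\in\cU}\|\nabla u\|_{L^2(Q_R)}<\infty$.
\end{Lemma}

\begin{proof}
Let $u\in\cU$ and $u_\eps=u\ast\theta_\eps$. Then $\partial_j((a_{ij}u)\ast\theta_\eps)=a_{ij}\partial_ju_\eps+r_i$, where
\begin{displaymath}
 r_i(t,x)=\int_{\R^d}\big(a_{ij}(y)-a_{ij}(x)\big)u(t,y)(\partial_j\theta_\eps)(x-y)\,dy.
\end{displaymath}
As $a$ is Lipschitz and $\|\nabla\theta_\eps\|_{L^1}\leq C/\eps$, we have $|r|\leq C$ uniformly in $u$ and $\eps$. The field $a\nabla u_\eps+r$ is smooth in $x$, and convolving the constraint with $\theta_\eps$ gives
\begin{displaymath}
 \Div(a\nabla u_\eps+r)\leq\gamma_3\quad\text{a.e. in }Q.
\end{displaymath}
Choose $\eta\in\cD(\R^d)$ with $\eta=1$ on $B_R$, multiply by $\eta^2(\gamma_2-u_\eps)\geq0$, and integrate by parts:
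\begin{displaymath}
 \int_Q(a\nabla u_\eps+r)\cdot\big(\eta^2\nabla u_\eps-2\eta(\gamma_2-u_\eps)\nabla\eta\big)\leq|\gamma_3|\gamma_2\int_Q\eta^2.
\end{displaymath}
Since $a$, $r$ and $u_\eps$ are bounded, $N=\|\eta\nabla u_\eps\|_Q$ satisfies $\gamma_0N^2\leq C_\eta(1+N)$. So $N$ is bounded uniformly in $u$ and $\eps$, and the claim follows as $\eps\to0$.
\end{proof}

\begin{Lemma}\label{lem:continuity}
If $u_n,u\in\cU$ and $u_n\to u$ weak* in $L^\infty(Q)$, then
\begin{displaymath}
 \rho^{u_n}\to\rho^u\ \text{ strongly in }L^2(Q),\qquad\rho^{u_n}(T)\to\rho^u(T)\ \text{ strongly in }H^{-1}.
\end{displaymath}
\end{Lemma}

\begin{proof}
Put $w_n=\rho^{u_n}-\rho^u$ and $\varphi_n=\Lambda^{-1}w_n$. By \eqref{stability}, $w_n$ is bounded in $L^2(Q)$, so by \eqref{fpe}, $\partial_tw_n$ is bounded in $L^2(0,T;H^{-2})$. Equivalently, $\varphi_n$ is bounded in $L^2(0,T;H^2)$ and $\partial_t\varphi_n$ in $L^2(Q)$. By Theorem \ref{thm:aubin}, $\{\nabla\varphi_n\}$ is relatively compact in each $L^2(Q_R)$.

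The factor $e^{2\lambda(T-t)}\beta(\rho^u)$ in \eqref{key} is a fixed element of $L^2(Q)$. It is therefore enough to prove that
\begin{displaymath}
 (u_n-u)L\varphi_n\to0\quad\text{weakly in }L^2(Q).
\end{displaymath}
This sequence is bounded, so we need only test it with $\zeta\in\cD(Q)$, supported in $Q_R$, say. Lemma \ref{lem:gradient} allows us to integrate by parts:
\begin{displaymath}
 \int_Q\zeta\,(u_n-u)L\varphi_n=-\int_{Q_R}\partial_i\big(\zeta a_{ij}(u_n-u)\big)\,\partial_j\varphi_n.
\end{displaymath}
By the same lemma, the first factor on the right is bounded in $L^2(Q_R)$. It tends to zero as a distribution, hence weakly in $L^2(Q_R)$. The second factor stays in a compact subset of $L^2(Q_R)$. Thus the integral tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take a minimizing sequence $u_n\in\cK$. After passing to a subsequence, $u_n\to u\in\cK$ weak*. Fix $R>0$ and $\psi\in\cD(\R^d)$ with $0\leq\psi\leq g_0$. As $\rho^u\geq0$, the functional
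\begin{displaymath}
 J_R(v)=\int_{Q_R}(g+h(v))\rho^u
\end{displaymath}
is convex on the closed convex set $\{v\in L^2(Q_R)\colon\gamma_1\leq v\leq\gamma_2\}$. It is continuous there by dominated convergence, and hence weakly lower semicontinuous. Since costs and states are nonnegative,
\begin{displaymath}
 I(u_n)\geq J_R(u_n)-C\|\rho^{u_n}-\rho^u\|_{L^1(Q_R)}+\langle\rho^{u_n}(T),\psi\rangle.
\end{displaymath}
Lemma \ref{lem:continuity} now gives
\begin{displaymath}
 \inf_\cK I\geq J_R(u)+\int_{\R^d}\psi\,d\rho^u(T).
\end{displaymath}
Let $R\to\infty$ and let $\psi$ tend to $g_0$ pointwise, which is possible because $g_0$ is continuous. By Fatou's lemma, $\inf_\cK I\geq I(u)$.
\end{proof}

\section{Optimal Control: The equations \eqref{linear_sde} and \eqref{mv_sde}}\label{sec:cases}

It remains to choose $a$, $\beta$ and $F$. In both corollaries, $g,g_0,h$ and $\rho_0$ are as in Assumption \ref{ass}, and $\cU$ is nonempty. The states are the variational solutions in $L^2\subset H^{-1}\subset(L^2)^\ast$, exactly as in \cite{DK}.

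\begin{Corollary}[{\cite[Theorem 2.5]{DK}}]
Let $a=\sigma\sigma^\top$ be uniformly elliptic with entries in $W^{1,\infty}(\R^d)$, and let $f\in L^\infty(\R^d;\R^d)$. Then problem \eqref{oc_fpe}, governed by
\begin{displaymath}
 \partial_t\rho-\tfrac12\partial_i\partial_j(ua_{ij}\rho)+\Div(f\rho)=0,\qquad\rho(0)=\rho_0,
\end{displaymath}
has an optimal controller in $\cU$.
\end{Corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\beta(r)=r/2$ and $F(t,x,r)=f(x)r$.
\end{proof}

\begin{Corollary}[{\cite[Theorem 3.3]{DK}}]
Let $a_{ij}=\delta_{ij}$, and let $\beta$ be Lipschitz with $\beta(0)=0$ and $\beta'\geq\alpha_0>0$. Let $D\in L^\infty(\R^d;\R^d)$, and let $b\in C(\R)$ satisfy $|b(r)r-b(s)s|\leq\alpha_2|\beta(r)-\beta(s)|$ for all $r,s\in\R$. Then problem \eqref{oc_fpe}, governed by
\begin{displaymath}
 \partial_t\rho-\Delta(u\beta(\rho))+\Div(Db(\rho)\rho)=0,\qquad\rho(0)=\rho_0,
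\end{displaymath}
has an optimal controller in $\cU$. The same holds if the problem is restricted to the time-independent elements of $\cU$.
\end{Corollary}

\begin{proof}
The function $F(t,x,r)=D(x)b(r)r$ is Lipschitz in $r$ with constant $\alpha_2\|D\|_\infty|\beta|_{\mathrm{Lip}}$, so Theorem \ref{thm:main} applies. The condition $\partial_tu=0$ in $\cD'(Q)$ is weak* closed.
\end{proof}

Both classes of controllers appear in \cite{DK}, which is why we include both. The further hypotheses $g\in L^2$ and $\beta\in C^1$ made there have not been used. We close with two remarks on what is gained by avoiding the $H^1$ bound for the state.

\begin{Remark}\label{rem:smooth}
The proof of that bound in \cite[Lemma 2.6]{DK} begins by approximating $u$ with controllers that are $C^2$ in $x$ and satisfy the same second order constraint. For Lipschitz $a$, this is not always possible. Take $d=1$, $a(x)=1+\min(|x|,1)$, $\gamma_1=1/2$, $\gamma_2=1$ and $\gamma_3\geq0$. Then $1/a\in\cU$. But if $v\in C^2(\R)$ is positive, then $(av)''$ has the atom $2v(0)\delta_0$, so $\cU$ contains no controller that is $C^2$ in $x$. The mollified functions in our proof are never required to lie in $\cU$.
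\end{Remark}

\begin{Remark}
Theorem \ref{thm:main} remains true if $\rho_0$ is any finite nonnegative measure in $H^{-1}$, for instance a Dirac mass when $d=1$. Indeed, $\rho_0\in L^2$ served only to prove $\rho^u\geq0$. By \eqref{monotone} and Gronwall's lemma, the states starting from $\rho_0\ast\theta_\eps$ converge to $\rho^u$ in $C([0,T];H^{-1})$, so nonnegativity persists. For $\rho_0\notin L^2$, the state does not belong to $L^\infty(0,T;L^2)$, and the bound used in \cite{DK} is unavailable.
\end{Remark}

\appendix

\section{The classical theorems}

\subsection{Lions' theorem}

The following result goes back to \cite[Chapter 2, \S1]{lions}. For operators that are measurable in time, it is contained in \cite[Theorems 4.2.4 and 4.2.5]{LR} with zero noise.

\begin{Theorem}\label{thm:lions}
Let $V\subset H\subset V^\ast$ be a Gelfand triple of separable Hilbert spaces. Let $A(t)\colon V\to V^\ast$ be Lipschitz uniformly in $t\in(0,T)$, with $A(t)0=0$ and $t\mapsto A(t)y$ measurable for each $y$. Suppose that, for some $\kappa>0$ and $\lambda\geq0$,
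\begin{displaymath}
 (A(t)y-A(t)\bar y,y-\bar y)\geq\kappa\|y-\bar y\|_V^2-\lambda\|y-\bar y\|_H^2\qquad(y,\bar y\in V).
\end{displaymath}
Then, for each $y_0\in H$, the problem $y'+A(t)y=0$, $y(0)=y_0$, has exactly one solution $y\in L^2(0,T;V)\cap C([0,T];H)$ with $y'\in L^2(0,T;V^\ast)$. For every function $w$ of this regularity, $\|w\|_H^2$ is absolutely continuous with derivative $2(w',w)$.
\end{Theorem}

\subsection{Elliptic regularity and compactness}

\begin{Theorem}\label{thm:elliptic}
If $a$ is as in Assumption \ref{ass}, then $\varphi\mapsto\varphi-\Div(a\nabla\varphi)$ defines an isomorphism $H^k(\R^d)\to H^{k-2}(\R^d)$ for $k=0,1,2$.
\end{Theorem}

The case $k=1$ is the Lax-Milgram lemma. The case $k=2$ is the interior estimate \cite[Theorem 8.8]{GT}, summed over a covering by unit balls with bounded overlap, and $k=0$ is its transpose. For $a_{ij}=\delta_{ij}$, all three follow from Plancherel's theorem.

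The last statement is the Aubin-Lions lemma \cite[Chapter 1, Theorem 5.1]{lions} for the spaces $H^2(B_R)\subset H^1(B_R)\subset L^2(B_R)$.

\begin{Theorem}\label{thm:aubin}
If $\varphi_n$ is bounded in $L^2(0,T;H^2(B_R))$ and $\partial_t\varphi_n$ is bounded in $L^2(Q_R)$, then $\{\varphi_n\}$ is relatively compact in $L^2(0,T;H^1(B_R))$.
\end{Theorem}

\end{document}
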